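# Regression-Based Proximal Causal Inference with a Three-Level Proxy for a Continuous Confounder

Claude

*Autonomous unpublished manuscript*

**Abstract.** Proximal causal inference usually needs proxies that take at least as many values as the hidden confounder. Regression-based methods avoid this by placing a location-shift model on the confounder, but with logit links they recover only a conditional odds ratio. We ask what the same logit models determine when the outcome is continuous and the location-shift model is removed. The outcome follows an exponential family whose base measure and sufficient statistic are unknown and may differ between treatment arms. The treatment proxy is binary and the outcome proxy is categorical. Under a relevance condition and a moment condition, we show that the latent model is determined up to periodic functions. It follows that (i) the confounder's law and the counterfactual outcome distributions are always identified if and only if the proxy's logit slopes are incommensurable, which is true of almost every three-level proxy; and (ii) a binary proxy suffices when one tail of the confounder is lighter than Gaussian, a threshold that is sharp. For binary outcomes under the location-shift model, the same conditions and an interaction between the confounder and a continuous treatment identify the dose-response curve.

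## 1 Introduction

The confounders that escape measurement in observational studies, such as disease severity or frailty, are often continuous. Their proxies are often categorical, for example a diagnosis code or a laboratory value recorded as low, normal or high. This mismatch is an obstacle for proximal causal inference (PCI), which uses a treatment confounding proxy $Z$ and an outcome confounding proxy $W$ to adjust for a hidden confounder $U$.

The identification results of Kuroki and Pearl [1], Miao et al. [2] and Cui et al. [3] use rank or completeness conditions, which finite-valued proxies cannot satisfy when $U$ is continuous. Methods that recover the latent law use completeness [4, 5], a known and complete error mechanism [6], or a categorical confounder [7]. Without completeness, Ghassami et al. [8] obtain bounds. Williams [9] obtains point identification in the limit of infinitely many binary proxies. Cui and Xu [10] show that a fixed number of binary indicators almost never identifies a model with an unrestricted latent law.

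Liu, Park, Li and Tchetgen Tchetgen [11] take a different route. They posit logit models for the outcome $Y$ and for $W$, together with a location-shift model for $U$ in the stratum $Y=W=0$. Two regressions then identify the odds ratio conditional on $U$. Population-level effects are not obtained, and treatment-by-confounder interaction is excluded. An unusual feature of their method is that the first-stage regression of $W$ must include $Y$. Absent a direct association, its coefficient is
$$\log\frac{M(\alpha_u+\beta_u)}{M(\alpha_u)M(\beta_u)},$$
where $M$ is the moment-generating function (MGF) of the latent error, and $\alpha_u,\beta_u$ are the slopes of $U$ in the two models. They treat this coefficient as a nuisance. Their polytomous model has one such coefficient for each pair of outcome and proxy categories.

In this paper, we ask how much these coefficients reveal about the confounder when the outcome categories form a continuum. They typically reveal its whole distribution, with no location-shift model and with an unknown outcome model. The reason is that a change in $W$ and a suitable change in $Y$ have the same effect on the posterior law of $U$. The proxy $Z$ tells us which changes match. Repeating matched changes evaluates the latent MGF on the additive group generated by the slopes of $W$, and three levels are enough to make that group dense.

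Several ingredients are classical. Writing observed probabilities through a posterior MGF is Holland's Dutch identity [12]. Pooling a continuous and a binary response into one sufficient statistic underlies the conditional score of Stefanski and Carroll [13]. Our convexity argument extends the Bohr–Mollerup theorem [14, 15] to allow an unknown change of variable. The normal example uses Wielandt's growth argument [16] and a periodic perturbation of the kind familiar from the lognormal moment problem [17].

Section 2 states the results, Section 3 works out the normal linear model, and Section 4 discusses limitations. Proofs are in the Appendix.

## 2 Methodology

### 2.1 Notation and Causal Structure

We observe $(Y,A,Z,W)$, and $U$ is an unobserved real variable. Measured covariates are suppressed, as the results apply within their levels. Until Section 2.5, the treatment $A$ and the proxy $Z$ are binary, and all four of their combinations have positive probability. Let $Y_a$ be the potential outcome under treatment $a$. We assume
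$$Y=Y_A,\qquad Y_a\perp\!\!\!\perp A\mid U,\qquad \Pr(A=a\mid U)>0,\tag{1}$$
$$Z\perp\!\!\!\perp Y\mid A,U,\qquad W\perp\!\!\!\perp (A,Z,Y)\mid U.\tag{2}$$
The outcome proxy takes values in $\{0,\dots,K\}$ and follows the polytomous logit model
$$\log\frac{\Pr(W=k\mid U)}{\Pr(W=0\mid U)}=c_k+\alpha_kU,\qquad c_0=\alpha_0=0.\tag{3}$$
We take level 1 to have nonzero slope, and fix the location and scale of $U$ by setting $c_1=0$ and $\alpha_1=1$. The other coefficients are unknown.

Let $\Gamma=\alpha_1\mathbb Z+\dots+\alpha_K\mathbb Z$. The slopes are *incommensurable* if some $\alpha_k$ is irrational, in which case $\Gamma$ is dense in $\mathbb R$. Otherwise $\Gamma=\eta\mathbb Z$ for some $\eta\in(0,1]$. A binary $W$ has $\eta=1$.

### 2.2 Continuous $Y$

The polytomous outcome model of [11] gives each category its own intercept, treatment coefficient and slope in $U$. We let the categories form a continuum and let the slope depend on treatment as well:
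$$\Pr(Y\in dy\mid A=a,U=u)=\exp\{s_a(y)u-\kappa_a(u)\}\,H_a(dy).\tag{4}$$
The measurable *score* $s_a$ and the $\sigma$-finite measure $H_a$ are unknown, and $\kappa_a(u)=\log\int e^{s_a(y)u}H_a(dy)$ is finite at $U$ almost surely. No relation between the two arms is imposed. The model includes the normal linear model, the proportional likelihood ratio model [18], and unknown one-to-one transformations of either. Its substantive restriction is that $U$ enters (3) and (4) linearly on the same scale.

Let $F(du\mid a,z)$ be the law of $U$ given $A=a,Z=z$, and define
$$\nu_{az}(du)=e^{-\kappa_a(u)}\Pr(W=0\mid U=u)\,F(du\mid a,z),\qquad \Lambda_{az}(t)=\log\int e^{tu}\,\nu_{az}(du).\tag{5}$$
Integrating out $U$ gives
$$\Pr(Y\in dy,W=k\mid a,z)=\exp\{c_k+\Lambda_{az}(s_a(y)+\alpha_k)\}\,H_a(dy).\tag{6}$$
The law of $U$ given $(A,Z,Y,W)=(a,z,y,k)$ is proportional to $e^{(s_a(y)+\alpha_k)u}\nu_{az}(du)$.

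**Assumption 1.** For each $a$:

(a) the law of $s_a(Y)$ given $A=a$ is not concentrated on a countable set;

(b) for each $z$, $F(\cdot\mid a,z)$ is not a point mass and $\Lambda_{az}$ is finite on $\mathbb R$;

(c) $R_a=\Lambda_{a1}-\Lambda_{a0}$ is strictly monotone.

Condition (a) holds if $Y$ has a continuous component on which $s_a$ is one-to-one. Finiteness in (b) is the MGF condition of [11]. It is automatic when $s_a(Y)$ is unbounded in both directions, because (6) has finite mass.

Condition (c) says that $Z$ is relevant. It holds if the likelihood ratio $dF(u\mid a,1)/dF(u\mid a,0)$ is monotone and nonconstant, since $R_a'$ is a difference of means under two laws with that ordering. It also holds if $Z$ shifts the location of $U$ in a baseline stratum, as in [11], since $R_a$ is then linear.

A *structure* is a specification satisfying (1)–(4) and Assumption 1. Two structures are *equivalent* if they give the same law of $(Y,A,Z,W)$. A structure is *identified* if every equivalent structure gives the same law of $(U,Y,A,Z,W)$ and the same law of each $Y_a$. We mark a competing structure with tildes.

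**Result 1.** *Equivalent structures have the same $c_k$ and $\alpha_k$. For each $a$, there are an increasing analytic bijection $\psi_a$ of $\mathbb R$ and an analytic function $p_a$ such that*
$$\tilde s_a=\psi_a\circ s_a\ \ (H_a\text{-a.e.}),\qquad \tilde H_a=e^{-p_a\circ s_a}H_a,\qquad \tilde\Lambda_{az}\circ\psi_a=\Lambda_{az}+p_a\quad(z=0,1).\tag{7}$$
*Every element of $\Gamma$ is a period of both $\psi_a(t)-t$ and $p_a(t)$. If these functions are constant for each $a$, the two structures give the same law of $(U,Y,A,Z,W)$ and of each $Y_a$.*

Thus the proxy model is always identified, and any remaining ambiguity is periodic.

### 2.3 Polytomous $W$

**Result 2.** *Fix the proxy model (3). Every structure with this proxy model is identified if and only if its slopes are incommensurable. If they are commensurable, there is such a structure in which even $E[Y_1-Y_0]$ is not identified.*

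For a three-level proxy, only countably many values of $\alpha_2$ are excluded. Two conditionally independent binary logistic proxies form a four-level proxy, so they suffice whenever their slope ratio is irrational. The competing structures are not required to have irrational slopes.

Result 2 does not go through a bridge function. For example, if $E[Y\mid A=a,U]$ is unbounded, it cannot equal the conditional mean of any function of $W$.

The argument is constructive when $s_a$ is an increasing homeomorphism from the outcome's range onto $\mathbb R$. By (6), two observed-data regressions are
$$\operatorname{logit}\Pr(Z=1\mid a,y,k)=\operatorname{logit}\Pr(Z=1\mid a)+R_a(s_a(y)+\alpha_k),\tag{8}$$
$$\ell_k(y):=\log\frac{\Pr(W=k\mid a,z,y)}{\Pr(W=0\mid a,z,y)}=c_k+\Lambda_{az}(s_a(y)+\alpha_k)-\Lambda_{az}(s_a(y)).\tag{9}$$
The second is the first-stage regression of [11]. Take $k$ with $\alpha_k$ irrational, and pick $y_0$ as the origin of the score. At the population level, one proceeds as follows.

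1. Regress $Z$ on $(Y,W)$ in arm $a$. For $j\in\{1,k\}$, let $T_j(y)$ be the outcome value at which $W=0$ gives the same fitted probability as $(Y,W)=(y,j)$. By (8), $s_a(T_j(y))=s_a(y)+\alpha_j$.
2. Apply $T_k$ to $y_0$ a total of $n$ times. Then apply the power $T_1^{-j_n}$ that lands at a point $y_n\in[y_0,T_1(y_0))$. This gives $\alpha_k=\lim j_n/n$ and $s_a(y_n)=n\alpha_k-j_n$. These scores are dense in $[0,1]$.
3. Add the first-stage log-odds (9) along this path, with a minus sign for each reversed step. The sum telescopes to $nc_k+\Lambda_{az}(s_a(y_n))-\Lambda_{az}(0)$. Dividing by $n$ gives $c_k$ in the limit. Subtracting $nc_k$ then gives $\Lambda_{az}-\Lambda_{az}(0)$ on a dense subset of $[0,1]$.
4. Extend $s_a$ and $\Lambda_{az}$ by continuity and by unit steps. Recover $H_a$ from (6) and $F$ from (5), and average (4) over the law of $U$.

### 2.4 Binary $W$

With a binary proxy, or any commensurable slopes, the steps remain on a lattice. Convexity of $\Lambda_{az}$ can fill the gaps. Define
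$$L_a=\min_{z}\ \liminf_{|t|\to\infty}\frac{\Lambda_{az}(t)}{t^2}\in[0,\infty].$$

**Result 3.** *Suppose $\Gamma=\eta\mathbb Z$.*

*(i) If $L_a<\infty$, then $s_a$ is identified up to an additive constant. In any equivalent structure, the conditional density of $Y$ given $(A=a,U)$ is within a factor $\exp(2\eta^2L_a)$ of the true one.*

*(ii) If $L_0=L_1=0$, the structure is identified.*

*(iii) We have $L_a=0$ if $u^{-2}\log\Pr(U>u)\to-\infty$ as $u\to\infty$, or if $\kappa_a(u)/u^2\to\infty$ as $u\to\infty$. The corresponding conditions at $-\infty$ also suffice.*

Two binary proxies therefore suffice for any confounder that is bounded on one side, or that has one tail lighter than every Gaussian. Section 3 shows that zero in (ii) cannot be replaced by any positive threshold. Part (i) shows that the division between rational and irrational slopes is gradual: for bounded $L_a$, the ambiguity in the outcome model vanishes as the lattice becomes finer.

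### 2.5 Binary $Y$

A binary outcome has only two scores. A continuous treatment can supply the missing variation, provided that it interacts with $U$. Here we retain the location-shift model of [11].

**Assumption 2.** Conditions (2) and (3) hold, $Z$ is binary with $0<\Pr(Z=1\mid A)<1$, and
$$\operatorname{logit}\Pr(Y=1\mid A=a,U=u)=b(a)+s(a)u,$$
$$U\mid A,Z,Y=0,W=0\ \sim\ m(A,Z)+\epsilon.$$
The functions $b,s,m$ are unknown, $m(A,0)\ne m(A,1)$ almost surely, and the law of $s(A)$ is not concentrated on a countable set. The law of $\epsilon$ is nondegenerate and does not depend on $(A,Z)$. Its log-MGF $\Lambda$ is finite on $\mathbb R$.

**Result 4.** *Under Assumption 2, suppose that the slopes are incommensurable or that $\liminf_{|t|\to\infty}\Lambda(t)/t^2=0$. Then the law of $(U,Y,A,Z,W)$ is identified. So is the dose-response curve $E[\operatorname{expit}\{b(a)+s(a)U\}]$, for almost every $a$ under the law of $A$.*

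This covers $s(a)=\beta_u+\beta_{au}a$ with $\beta_{au}\neq0$ and continuous $A$. When $\beta_{au}=0$, the observed law involves $\Lambda$ at only finitely many points. The interaction excluded in [11] is thus what makes the confounder's distribution visible.

## 3 Illustration: The Normal Linear Model

Let $Y\mid A=a,U=u\sim N(b_a+\beta u,\sigma^2)$ with $\beta\ne0$, and put $\tau=\beta^2/\sigma^2$. This is (4) with
$$H_a=N(b_a,\sigma^2),\qquad s_a(y)=\beta(y-b_a)/\sigma^2,\qquad \kappa_a(u)=\tau u^2/2.$$
Normality describes the true structure only. Competitors range over the full model of Section 2.2. Take $\omega>0$ and means with $\mu_{a0}\ne\mu_{a1}$, and set $v=(\tau+1/\omega)^{-1}$.

**Result 5.**

*(i) If $W$ is binary and $U\mid A=a,Z=z\sim N(\mu_{az},\omega)$, the structure is identified.*

*(ii) If $\Gamma=\eta\mathbb Z$ and $U\mid A=a,Z=z,W=0\sim N(\mu_{az},\omega)$, then $L_0=L_1=v/2$. For all but countably many $\tau$, the average causal effect is not identified.*

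Since $v$ can be arbitrarily small, (ii) shows that the threshold in Result 3(ii) is sharp. At the Gaussian boundary, the answer depends on where normality is imposed. An ordinary normal confounder is identified. A confounder that is normal in the baseline stratum is not, and this is the normal case of the location-shift model of [11].

The perturbation used to prove (ii) changes the average effect at a rate proportional to $\exp\{-2\pi^2(2\tau+1/\omega)/\eta^2\}$. That rate is tiny unless both $\tau$ and $1/\omega$ are small relative to $\eta^2$.

## 4 Discussion

The outcome term in the first-stage regression of [11] is a finite difference of the confounder's log-MGF. When the outcome scores range over a continuum, these differences determine the confounder's law up to periodic functions. A third proxy level almost always removes that ambiguity. Under (3) and (4), a continuous outcome can therefore do the work usually assigned to complete proxies.

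Our results have three main limitations. First, they concern identification. We give no sampling theory, and the Laplace inversion in step 4 is ill-posed, so estimation may be slow without further restrictions. Second, they require a scalar confounder and no direct association between $W$ and $Y$. Liu et al. [11] allow such an association, which they can do because they never interpret the first-stage outcome coefficient. Third, for commensurable slopes we give a sharp tail threshold but do not classify every individual law beyond it. Result 5 shows that such a classification must depend on more than tails.

## Appendix

### Appendix Outline

Sections A.1–A.5 prove Results 1–5 in order. We use three standard facts. A Laplace transform that is finite on $\mathbb R$ is entire and determines its measure. Its logarithm has a positive second derivative on $\mathbb R$ unless the measure is concentrated at one point. Analytic functions on an open interval that agree on an uncountable subset agree throughout.

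### A.1 Equivalent Structures

**Proof of Result 1.** Fix $a$ and omit it from the notation. By (6), both $H$ and $\tilde H$ have the same null sets as the law of $Y$ given $A=a$. Put $q=\log(dH/d\tilde H)$. For $H$-almost every $y$ and all $z,k$,
$$\tilde c_k+\tilde\Lambda_z(\tilde s(y)+\tilde\alpha_k)=c_k+\Lambda_z(s(y)+\alpha_k)+q(y).\tag{10}$$

*Step 1: the scores are related analytically.* Let $G(t)=\Lambda_0(t+1)-\Lambda_0(t)$, and define $\tilde G$ likewise. Both are analytic with positive derivative. Subtracting the $k=0$ case of (10) from the $k=1$ case gives $\tilde G(\tilde s(y))=G(s(y))$.

Hence $I=G(\mathbb R)\cap\tilde G(\mathbb R)$ is a nonempty open interval. Put $J=G^{-1}(I)$ and $\tilde J=\tilde G^{-1}(I)$. Then $\psi=\tilde G^{-1}\circ G$ is an increasing analytic bijection from $J$ to $\tilde J$, and $\tilde s=\psi\circ s$ almost everywhere.

Define $p=\tilde\Lambda_0\circ\psi-\Lambda_0$ on $J$. By (10), $q=p\circ s$ almost everywhere. By Assumption 1(a), the identity
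$$\tilde c_k+\tilde\Lambda_z(\psi(t)+\tilde\alpha_k)=c_k+\Lambda_z(t+\alpha_k)+p(t)\tag{11}$$
holds for uncountably many $t\in J$, and therefore on all of $J$. Taking the difference in $z$ gives
$$\tilde R(\psi(t)+\tilde\alpha_k)=R(t+\alpha_k),\qquad t\in J.\tag{12}$$

*Step 2: $J=\tilde J=\mathbb R$.* The upper endpoint of $I$ is that of $G(\mathbb R)$ or that of $\tilde G(\mathbb R)$. So at least one of $J,\tilde J$ is unbounded above. Suppose $\sup J=t_*<\infty$. Then $\psi(t)\to\infty$ as $t\uparrow t_*$. Since $\tilde R$ is monotone, (12) with $k=0$ and $k=1$ gives
$$R(t_*)=\lim_{x\to\infty}\tilde R(x)=R(t_*+1).$$
This contradicts strict monotonicity of $R$. Exchanging the two structures rules out $\sup\tilde J<\infty$. The lower endpoints are handled in the same way.

*Step 3: periodicity.* Apply (12) once at level $k$ and once at level 0:
$$\tilde R(\psi(t)+\tilde\alpha_k)=R(t+\alpha_k)=\tilde R(\psi(t+\alpha_k)).$$
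As $\tilde R$ is injective, $\psi(t+\alpha_k)=\psi(t)+\tilde\alpha_k$. The case $k=1$ shows that $\psi(t)-t$ has period 1 and so is bounded. Translation by $n\alpha_k$ increases this function by $n(\tilde\alpha_k-\alpha_k)$. Therefore $\tilde\alpha_k=\alpha_k$, and $\alpha_k$ is a period.

Substituting in (11) with $z=0$ gives $p(t+\alpha_k)=p(t)+c_k-\tilde c_k$. The case $k=1$ shows that $p$ has period 1 and is bounded. As before, $\tilde c_k=c_k$ and $\alpha_k$ is a period of $p$. Equation (11) with $k=0$ completes (7).

*Step 4: the constant case.* Suppose $\psi(t)=t+d$ and $p\equiv p_0$. Then (7) gives
$$\tilde s=s+d,\qquad \tilde H=e^{-p_0}H,\qquad \tilde\kappa(u)=\kappa(u)+du-p_0,\qquad \tilde\nu_z=e^{p_0-du}\nu_z,$$
where $du$ denotes the product of $d$ and $u$. The kernels (4) coincide, and (5) gives $\tilde F(\cdot\mid a,z)=F(\cdot\mid a,z)$. If this holds in both arms, the joint laws agree by (2). By (1), the law of $Y_a$ is the average of (4) over the law of $U$, so these laws agree too. ∎

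### A.2 Polytomous $W$

**Proof of Result 2.** A continuous function with a dense group of periods is constant. For incommensurable slopes, Result 1 therefore gives identification. For commensurable slopes, Result 5(ii) supplies the counterexample. ∎

### A.3 Binary $W$

**Lemma.** *Let $\Lambda,\tilde\Lambda$ be finite log-Laplace transforms on $\mathbb R$, with $\Lambda$ strictly convex. Suppose $\tilde\Lambda\circ\psi=\Lambda+p$, where $\psi$ is increasing and both $\psi(t)-t$ and $p(t)$ are continuous with period $\eta$. If $L=\liminf_{|t|\to\infty}\Lambda(t)/t^2$ is finite, then $\psi(t)-t$ is constant and $\sup p-\inf p\le2\eta^2L$.*

**Proof.** Rescaling $t$ replaces $\eta$ by 1 and $L$ by $\eta^2L$, so take $\eta=1$. By reflection, assume that the lower limit is attained as $t\to+\infty$.

Fix any base point and translate it to 0. By also translating the argument of $\tilde\Lambda$ and subtracting a constant from it, we may assume $\psi(0)=p(0)=0$. These operations preserve the hypotheses and the value of $L$. It suffices to show that $\psi(t)=t$ and $|p|\le2L$.

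We now have $\tilde\Lambda(n)=\Lambda(n)$ at every integer. Set $D_n=\Lambda(n+1)-\Lambda(n)$, an increasing sequence, and $\Delta_n=D_n-D_{n-1}$.

Suppose first that $D_n$ is bounded above. Then the measure underlying $\Lambda$ is supported on a half-line $(-\infty,u_*]$. Its image under $u\mapsto e^u$ has bounded support, so it is determined by its moments $e^{\Lambda(n)}$, $n\geq0$. Hence $\tilde\Lambda=\Lambda$. The strictly increasing function $G(t)=\Lambda(t+1)-\Lambda(t)$ then satisfies $G\circ\psi=G$. It follows that $\psi(t)=t$ and $p=0$.

Suppose instead that $D_n\to\infty$. Any convex $f$ that agrees with $\Lambda$ on the integers satisfies
$$0\le\Lambda(n)+xD_n-f(n+x)\le\Delta_n,\qquad 0\le x\le1.$$
Apply this to $\Lambda$ at $x$ and to $\tilde\Lambda$ at $\psi(x)\in[0,1]$. Since $\tilde\Lambda(n+\psi(x))=\Lambda(n+x)+p(x)$, we obtain
$$\big|\{\psi(x)-x\}D_n-p(x)\big|\le\Delta_n.\tag{13}$$
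If $\Delta_n\ge c>0$ for all large $n$, then summing twice and using monotonicity of $\Lambda$ for large $t$ gives $\Lambda(t)\ge ct^2/2-O(t)$. Thus $\liminf_n\Delta_n\le2L$. Pass to a subsequence attaining this lower limit. Dividing (13) by $D_n$ shows that $\psi(x)=x$, and then (13) gives $|p(x)|\le2L$. ∎

**Proof of Result 3.** Apply the Lemma to (7), using the value of $z$ that attains $L_a$. Then $\psi_a$ is a translation. The ratio of the competing outcome density to the true one is
$$\frac{e^{-p_a(s_a(y))}}{E[e^{-p_a(s_a(Y))}\mid A=a,U=u]},$$
which lies between $e^{-2\eta^2L_a}$ and $e^{2\eta^2L_a}$. This proves (i). If $L_0=L_1=0$, each $p_a$ is constant, and Result 1 gives (ii).

For (iii), apply Jensen's inequality on a set of finite positive $H_a$-measure on which $s_a$ is bounded. This gives constants $s_*,C$ with $\kappa_a(u)\ge s_*u-C$ for all $u$. Consequently,
$$e^{\Lambda_{az}(t)}\le e^{C}E[e^{(t-s_*)U}\mid a,z].$$
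Under the first condition, for every $c>0$ we have $\Pr(U>u\mid a,z)\le C_ce^{-cu^2}$ for $u\geq 0$. Hence $\limsup_{t\to\infty}\Lambda_{az}(t)/t^2\le1/(4c)$.

Under the second condition, for every $c>0$ we have $\kappa_a(u)\ge cu^2-C_c$ for $u\ge0$. For $t\ge s_*$,
$$\Lambda_{az}(t)\le\sup_u\{tu-\kappa_a(u)\}\le\max\{C,\ C_c+t^2/(4c)\}.$$
In both cases, let $c\to\infty$. The conditions at $-\infty$ follow by reflection. ∎

### A.4 Binary $Y$

**Proof of Result 4.** Move a constant between $m$ and $\epsilon$ so that $\Lambda(1)=0$, and do the same in any competing model. Given $U$, the odds of cell $(y,k)$ against cell $(0,0)$ are $\exp\{yb(a)+c_k+(ys(a)+\alpha_k)U\}$. Averaging over the law of $U$ in cell $(0,0)$ gives
$$\log\frac{\Pr(Y=y,W=k\mid a,z)}{\Pr(Y=0,W=0\mid a,z)}=yb(a)+c_k+\{ys(a)+\alpha_k\}m(a,z)+\Lambda(ys(a)+\alpha_k).\tag{14}$$
Cell $(0,1)$ identifies $m$. Differences in $z$ then identify every $\alpha_k$, and $s(a)$ for almost every $a$. Subtracting cells $(1,0)$ and $(0,k)$ from cell $(1,k)$ identifies
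$$\Lambda(s(a)+\alpha_k)-\Lambda(s(a))-\Lambda(\alpha_k).$$
Therefore $p=\tilde\Lambda-\Lambda$ satisfies $p(t+\alpha_k)=p(t)+p(\alpha_k)$ for uncountably many $t$, and hence for all $t$. Since $p(1)=0$, the function $p$ has period 1 and is bounded. This forces $p(\alpha_k)=0$, so $p$ is $\Gamma$-periodic.

Either density of $\Gamma$, or the Lemma with $\psi(t)=t$, now gives $p\equiv p(0)=0$. Thus the law of $\epsilon$ is identified, and (14) identifies $b$ and $c_k$. In cell $(y,k)$, the law of $U$ is that of $m(a,z)+\epsilon$ tilted by $e^{(ys(a)+\alpha_k)u}$. This determines the joint law and the dose-response curve. ∎

### A.5 The Normal Linear Model

Write $m_{az}=v\mu_{az}/\omega$. In both parts, $Z$ shifts $U$ in likelihood-ratio order, and Assumption 1 holds.

**Proof of Result 5(i).** Fix $a$, take $z=0$, and write $m=m_{a0}$. Let $g$ be the $N(m,v)$ density. For a constant $C>0$,
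$$M(t):=e^{\Lambda_{a0}(t)}=C\int\frac{e^{tu}g(u)}{1+e^u}\,du,\qquad M(t)+M(t+1)=Ce^{mt+vt^2/2}.$$
In particular $L_a\le v/2$, so $\psi_a$ is a translation by the Lemma. Adding a constant to $\tilde s_a$, we may take it to be the identity. Then $\tilde M=\varphi M$ on $\mathbb R$, where $\varphi=e^{p_a}$ has period 1. It follows that
$$\varphi(t)=C^{-1}e^{-mt-vt^2/2}\{\tilde M(t)+\tilde M(t+1)\}.$$
So $\varphi$ extends to an entire function of period 1, and $\tilde M=\varphi M$ on $\mathbb C$.

Let $t=x+i\zeta$ with $x\in[0,1]$ and $\zeta>0$. Move the contour of integration to $\operatorname{Im}u=2\pi$, which Gaussian decay permits. The only pole crossed is the simple pole at $u=i\pi$. Uniformly in $x$,
$$M(t)=-2\pi iC\,g(i\pi)\,e^{i\pi t}+O(e^{-2\pi\zeta}).$$
Since $g(i\pi)\ne0$, conjugate symmetry gives $|M(x+i\zeta)|\ge c\,e^{-\pi|\zeta|}$ for some $c>0$ and all large $|\zeta|$. Also $|\tilde M(x+i\zeta)|\le\tilde M(x)$ is bounded. Hence $|\varphi(x+i\zeta)|=O(e^{\pi|\zeta|})$.

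The Fourier coefficient $\int_0^1\varphi(x+i\zeta)e^{-2\pi ij(x+i\zeta)}dx$ does not depend on $\zeta$, and it is $O(e^{\pi|\zeta|+2\pi j\zeta})$. Letting $j\zeta\to-\infty$ shows that it vanishes for every integer $j\ne0$. Thus $p_a$ is constant, and Result 1 applies. ∎

**Proof of Result 5(ii).** Here $\nu_{az}$ is a multiple of $N(m_{az},v)$, so $L_a=v/2$. Put $\xi=2\pi/\eta$. Leave arm 1, the proxy model and the law of $(A,Z)$ unchanged. For $|\delta|<1$ and a phase $\theta$, define
$$\tilde\nu_{0z}(du)=\big[1+\delta\cos\{\xi(u-m_{0z})/v+\theta\}\big]\,\nu_{0z}(du).$$
After tilting $\nu_{0z}$ by $e^{tu}$, the variable $u-m_{0z}$ has law $N(vt,v)$. Therefore, for both values of $z$,
$$e^{\tilde\Lambda_{0z}(t)}=\varphi(t)\,e^{\Lambda_{0z}(t)},\qquad \varphi=1+\delta\chi,\qquad \chi(t)=e^{-\xi^2/(2v)}\cos(\xi t+\theta).$$
Set $\tilde s_0=s_0$ and $\tilde H_0=H_0/(\varphi\circ s_0)$. Let $\tilde\kappa_0$ be the corresponding normalizer, and define $\tilde F(\cdot\mid0,z)$ by inverting (5).

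Each $\alpha_k$ is a period of $\varphi$, so the right side of (6) is unchanged. Integrating (6) over $y$ and summing over $k$ shows that $\tilde F(\cdot\mid0,z)$ has mass one. Its density is positive everywhere, and $\tilde R_0=R_0$. Drawing each $Y_a$ from its kernel, independently of $(A,Z,W)$ given $U$, yields an equivalent structure.

Only the two unobserved means in $E[Y_1-Y_0]$ can change. Write $S=s_0(Y)$. In arm 0, the posterior mean of $U$ is $\tilde\Lambda_{0Z}'(S+\alpha_W)$. Thus
$$\tilde E[Y_1\mid A=0]=E[Y_1\mid A=0]+\beta\,E[(\varphi'/\varphi)(S)\mid A=0].$$
Its derivative in $\delta$ at zero is $\beta E[\chi'(S)\mid A=0]$.

Next, we have
$$\tilde E[Y_0\mid U=u]=\frac{E[Y/\varphi(S)\mid A=0,U=u]}{E[1/\varphi(S)\mid A=0,U=u]}.$$
By Stein's identity, its derivative at zero is
$$-\operatorname{Cov}\{Y,\chi(S)\mid A=0,U=u\}=-\beta E[\chi'(S)\mid A=0,U=u].$$
For $\delta$ near zero the derivative is bounded uniformly in $u$. We may therefore integrate it against the unchanged law of $U$ given $A=1$.

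Combining the two arms, and using $s_0(Y_0)\mid U\sim N(\tau U,\tau)$, gives
$$\frac{d}{d\delta}\tilde E[Y_1-Y_0]\Big|_{\delta=0}=\beta E[\chi'(s_0(Y_0))]=-\beta\xi\,e^{-\xi^2(2\tau+1/\omega)/2}\operatorname{Im}\big\{e^{i\theta}E[e^{i\xi\tau U}]\big\}.$$
The law of $U$ is a finite normal mixture that does not depend on $\tau$. Its characteristic function is entire and equals 1 at the origin, so it has at most countably many zeros. For every other value of $\xi\tau$, some $\theta$ makes the derivative nonzero. The equivalent structures then have an interval of different average causal effects. ∎
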